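# A short proof of robust synchronization for a directed cycle of parabolic agents with observable and unobservable disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the max-norm estimates of Bi, Zheng, Zhu and Zhang for damped linear reaction–diffusion agents on an interval, coupled along a directed cycle. As in their work, the coupling gains are positive and smaller than the Robin coefficient. We derive the estimates for disturbance estimation, tracking, synchronization and input-to-state stability from one elementary comparison lemma, which is proved in full and applied to all agents at once. The proof needs no Lyapunov functional and no recursion around the cycle. It applies to every solution with continuous inputs, in a class containing the original one, and gives better constants and the endpoint decay rate. Two of the original statements need correction: an intermediate term in the observer estimate, and one factor in the synchronization estimate. Stationary solutions show that the printed forms fail. Our theorems imply the corrected forms, which are the ones that the original arguments yield.

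## 1 Introduction

Synchronization of multi-agent systems (MASs) governed by partial differential equations (PDEs) has been studied under several kinds of disturbances. See, e.g., [2] for boundary consensus of diffusion equations, [3] for cooperative output regulation, and [4] for input-to-state stability (ISS) of networks of wave equations. Bi, Zheng, Zhu and Zhang [1] considered parabolic agents subject to an observable Dirichlet disturbance and to unobservable disturbances in the domain and at both ends. They designed an observer and a controller on a directed cycle, and stated four estimates in the max-norm [1, Theorems 3.1–3.4].

A proof of these estimates has to deal with two features of the system.

- The Dirichlet inputs produce boundary terms that the usual energy calculation does not control.
- The boundary input of each agent contains the state of its predecessor, so estimates made agent by agent are circular.

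In [1], the observer error is estimated by exponentially weighted $L^{2p}$ functionals and a limit $p\to\infty$. Each tracking error is then estimated by a truncated functional, following the generalized Lyapunov method of [5], with the predecessor regarded as an input. Finally, the resulting inequalities are iterated around the cycle and the returning term is absorbed. This iteration is done once for tracking and again for synchronization. We know of no other proof.

Our tool is the classical argument at a positive maximum, including its version for systems [6, Chapter 3], together with upper solutions [7]. Cooperative boundary conditions are treated for elliptic systems in [8]. Maximum principles have been used for the ISS of a single parabolic equation in [9, 10, 11]. Of these, the sup-norm estimates of Karafyllis and Krstic [11] are the closest to ours. Related results cover boundary-coupled cascades by De Giorgi iteration [12], and boundary-coupled heat equations in $L^1$ by positive semigroups [13]. We claim no novelty for the comparison method.

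Substituting a scalar maximum estimate for the functionals in [1] would still leave both iterations. We avoid them by maximizing over the agent index as well as over space and time, and by choosing explicit bounds that are constant in space. For the system of [1], with damping $\lambda>0$, Robin coefficient $l>0$ and gains $k_i\in(0,l)$, this has three consequences.

1. All four estimates follow from Lemma 4.1, whose proof uses only the signs of derivatives at a maximum. No result of [1] and no external stability theorem is used.
2. The decay rate is $\lambda$, in place of any $\sigma<\lambda$. In the tracking estimate, only the Robin disturbance carries a factor that depends on the network.
3. The printed forms of [1, Theorems 3.1 and 3.3] each need one correction, described in Remark 3.6 and shown to be necessary in Section 5. We recover these two theorems in corrected form, and [1, Theorems 3.2 and 3.4] as printed.

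Section 2 describes the agents and the solutions considered. Section 3 recalls the controller and states the results, and Section 4 proves them. Section 5 gives the two counterexamples, and Section 6 concludes.

*Notation:* The number of agents is $N\ge2$. Agent indices belong to $\{1,\dots,N\}$ and are read modulo $N$. For an indexed family, $g^{(i,j)}:=g^{(i)}-g^{(j)}$. Put $\overline Q_T:=[0,1]\times[0,T]$ and $\overline Q_\infty:=[0,1]\times[0,\infty)$. The max-norm on $[0,1]$ is $\|\cdot\|$, and the max-norm on $[0,T]$ or $\overline Q_T$ is $\|\cdot\|_T$. A subscript $0$ on a state denotes its initial value. We write $z\in C^{2,1}$ if $z,z_t,z_x,z_{xx}$ are continuous up to the boundary.

## 2 Problem Setting and Preliminaries

Fix $\alpha,\lambda,l>0$, and set
$$
Lz:=z_t-\alpha z_{xx}+\lambda z,\qquad (Bz)(t):=z(1,t)+\tfrac1l z_x(1,t).
$$
The agents and the reference satisfy
$$
\begin{aligned}
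Lu^{(i)}&=f^{(i)}, & u^{(i)}(0,\cdot)&=q^{(i)}+U_0^{(i)}, & Bu^{(i)}&=U_1^{(i)}/l,\\
Lu^{\rm ref}&=0, & u^{\rm ref}(0,\cdot)&=r, & Bu^{\rm ref}&=0.
\end{aligned}\tag{1}
$$
Here $q^{(i)}$ is the observable disturbance, $f^{(i)}$ is unobservable, $r$ is the reference input, and $U_0^{(i)},U_1^{(i)}$ are the controls. All external inputs are assumed continuous on $\overline Q_\infty$ or $[0,\infty)$.

To specify solutions we use the standard Steklov averages
$$
z^\tau(x,t):=\frac1\tau\int_t^{t+\tau}z(x,s)\,ds,\qquad \tau>0.
$$
A *solution* is a family of continuous functions on $\overline Q_\infty$ whose averages, for every $\tau>0$, are of class $C^{2,1}$ and satisfy the equations and boundary conditions with the averaged inputs.

This includes the solutions considered in [1], which belong to $C([0,\infty);H^2(0,1))\cap C^1([0,\infty);L^2(0,1))$. Indeed, $H^2(0,1)$ embeds in $C^1([0,1])$. Hence $z$ and $z_x$ are continuous for such a function $z$, and the boundary conditions can be averaged. Also, $z^\tau_t=(z(\cdot,t+\tau)-z(\cdot,t))/\tau$ is continuous. Averaging $Lz=F$ gives $\alpha z^\tau_{xx}=z^\tau_t+\lambda z^\tau-F^\tau$, so $z^\tau_{xx}$ is continuous too.

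As $\tau\to0$, the averages of the states and inputs converge uniformly on bounded time intervals. Our estimates involve only max-norms and fixed constants, so they pass to this limit. **It therefore suffices to prove them for $C^{2,1}$ solutions.**

## 3 Controller Design and Main Results

### 3.1 Controller Design

The design and the error variables in this subsection are those of [1]. The auxiliary system and the observer are
$$
\begin{aligned}
Lv^{(i)}&=0, & v^{(i)}(0,\cdot)&=U_0^{(i)}, & Bv^{(i)}&=U_1^{(i)}/l,\\
L\hat q^{(i)}&=0, & \hat q^{(i)}_x(0,\cdot)&=u^{(i)}_x(0,\cdot)-v^{(i)}_x(0,\cdot), & B\hat q^{(i)}&=0.
\end{aligned}\tag{2}
$$
With gains $k_i\in(0,l)$ and continuous implementation disturbances $d_0^{(i)},d_1^{(i)}$, the controls are
$$
\begin{aligned}
U_0^{(i)}&=r-\hat q^{(i)}(0,\cdot)+d_0^{(i)},\\
U_1^{(i)}&=k_i\big(u^{(i-1)}(1,\cdot)-u^{\rm ref}(1,\cdot)\big)+d_1^{(i)}.
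\end{aligned}\tag{3}
$$
Put
$$
\kappa_i:=k_i/l\in(0,1),\qquad \widetilde q^{(i)}:=u^{(i)}-v^{(i)}-\hat q^{(i)},\qquad \widetilde u^{(i)}:=u^{(i)}-u^{\rm ref}.
$$
The estimation error is $q^{(i)}-\hat q^{(i)}(0,\cdot)=\widetilde q^{(i)}(0,\cdot)$, the tracking error is $\widetilde u^{(i)}$, and the synchronization error is $\widetilde u^{(i,j)}=u^{(i)}-u^{(j)}$. Subtraction gives
$$
L\widetilde q^{(i)}=f^{(i)},\qquad \widetilde q_x^{(i)}(0,\cdot)=0,\qquad B\widetilde q^{(i)}=0,\tag{4}
$$
$$
L\widetilde u^{(i)}=f^{(i)},\quad \widetilde u^{(i)}(0,\cdot)=\widetilde q^{(i)}(0,\cdot)+d_0^{(i)},\quad B\widetilde u^{(i)}-\kappa_i\widetilde u^{(i-1)}(1,\cdot)=d_1^{(i)}/l.\tag{5}
$$

### 3.2 Main Results

We measure the data by
$$
\begin{gathered}
a:=\max_i\max\big\{\|\widetilde u_0^{(i)}\|,\|\widetilde q_0^{(i)}\|\big\},\\
b(t):=\frac1\lambda\max_i\|f^{(i)}\|_t+\max_i\|d_0^{(i)}\|_t,\qquad
\delta(t):=\frac1l\max_i\|d_1^{(i)}\|_t.
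\end{gathered}
$$
Define $\widetilde a,\widetilde b(t),\widetilde\delta(t)$ in the same way, with superscripts $(i,j)$ and maxima over all pairs.

Let $P_{i,0}:=1$ and $P_{i,m}:=\kappa_i\kappa_{i-1}\cdots\kappa_{i-m+1}$. The network enters through the geometrically convergent series
$$
c_i:=\sum_{m\ge0}P_{i,m},\qquad h_{i,j}:=\sum_{m\ge0}P_{j,m}\,|\kappa_{i-m}-\kappa_{j-m}|,\tag{6}
$$
and through $c_*:=\max_i c_i$. Apart from nonnegativity, the proofs of the four theorems use only the identities obtained by splitting off the first terms:
$$
c_i=1+\kappa_ic_{i-1},\qquad h_{i,j}=|\kappa_i-\kappa_j|+\kappa_jh_{i-1,j-1}.\tag{7}
$$

The following theorems assume $\alpha,\lambda,l>0$, $k_i\in(0,l)$ and continuous inputs. They hold for every solution of (1)–(3), all $i,j$, and all $t>0$.

**Theorem 3.1 (Disturbance estimation).**
$$
|q^{(i)}(t)-\hat q^{(i)}(0,t)|\le\|\widetilde q^{(i)}(\cdot,t)\|\le e^{-\lambda t}\|\widetilde q_0^{(i)}\|+\frac1\lambda\|f^{(i)}\|_t.
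$$

**Theorem 3.2 (Tracking).**
$$
\|\widetilde u^{(i)}(\cdot,t)\|\le ae^{-\lambda t}+b(t)+c_i\delta(t).
$$

**Theorem 3.3 (Synchronization).**
$$
\|\widetilde u^{(i,j)}(\cdot,t)\|\le \widetilde ae^{-\lambda t}+\widetilde b(t)+c_j\widetilde\delta(t)+h_{i,j}\big(ae^{-\lambda t}+b(t)+c_*\delta(t)\big).
$$

**Theorem 3.4 (ISS of the closed loop).** Let
$$
\begin{aligned}
J_i(t)&:=\|u^{(i)}(\cdot,t)\|+\|u^{\rm ref}(\cdot,t)\|+\|v^{(i)}(\cdot,t)\|+\|\hat q^{(i)}(\cdot,t)\|,\\
\rho&:=\max_m\|u_0^{(m)}\|+\max_m\|v_0^{(m)}\|+\max_m\|\hat q_0^{(m)}\|.
\end{aligned}
$$
Then
$$
J_i(t)\le\big(5\rho+3\|u_0^{\rm ref}\|\big)e^{-\lambda t}+3\|r\|_t+2\|q^{(i)}\|_t+\frac3\lambda\|f^{(i)}\|_t+2b(t)+2c_i\delta(t).
$$

We now translate these bounds into the notation of [1]. For $\sigma\in(0,\lambda)$, put
$$
\begin{aligned}
\mathcal D(t)&:=\frac2{\lambda-\sigma}\max_i\|f^{(i)}\|_t+\max_i\|d_0^{(i)}\|_t+\delta(t),\\
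\mathcal R(t)&:=\mathcal D(t)+e^{-\sigma t}\Big(\max_i\|\widetilde u_0^{(i)}\|+\max_i\|\widetilde q_0^{(i)}\|\Big),
\end{aligned}
$$
and define $\widetilde{\mathcal D},\widetilde{\mathcal R}$ with pairs as before. The constants of [1] are
$$
\mathcal N=\prod_{i=1}^N\kappa_i,\qquad
\widetilde{\mathcal C}_i=1+\frac{\kappa_i\mathcal M_{i-1}}{1-\mathcal N},\qquad
\widetilde{\mathcal H}_{i,j}=|\kappa_i-\kappa_j|+\frac{\kappa_j\mathcal H_{i-1,j-1}}{1-\mathcal N}.
$$
Here $\mathcal M_i$ and $\mathcal H_{i,j}$ are the partial sums of the series (6) up to $m=\max\{i,N-1\}$ and $m=\max\{j,N-1\}$, respectively.

Increasing $m$ by $N$ multiplies a term of (6) by $\mathcal N$. Each series is therefore the sum of its first $N$ terms divided by $1-\mathcal N$. By (7),
$$
1\le c_i\le\widetilde{\mathcal C}_i,\qquad h_{i,j}\le\widetilde{\mathcal H}_{i,j},\tag{8}
$$
with $c_i=\widetilde{\mathcal C}_i$ for $i\ne1$ and $h_{i,j}=\widetilde{\mathcal H}_{i,j}$ for $j\ne1$.

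**Corollary 3.5 (The estimates of [1], with two corrections).** Under the same assumptions, for every $\sigma\in(0,\lambda)$,
$$
|q^{(i)}(t)-\hat q^{(i)}(0,t)|\le\|\widetilde q^{(i)}(\cdot,t)\|\le e^{-\sigma t}\|\widetilde q_0^{(i)}\|+\frac{\|f^{(i)}\|_t}{\lambda-\sigma},\tag{9}
$$
$$
\|\widetilde u^{(i)}(\cdot,t)\|\le\widetilde{\mathcal C}_i\mathcal R(t),\tag{10}
$$
$$
\|\widetilde u^{(i,j)}(\cdot,t)\|\le\widetilde{\mathcal C}_j\widetilde{\mathcal R}(t)+\widetilde{\mathcal H}_{i,j}\Big(\max_m\widetilde{\mathcal C}_m\Big)\mathcal R(t),\tag{11}
$$
$$
\begin{aligned}
J_i(t)\le{}&(1+2\widetilde{\mathcal C}_i)\Big[e^{-\sigma t}\Big(2\max_m\|u_0^{(m)}\|+\|u_0^{\rm ref}\|\Big)+\mathcal D(t)\Big]\\
&+(4+2\widetilde{\mathcal C}_i)e^{-\sigma t}\Big(\max_m\|v_0^{(m)}\|+\max_m\|\hat q_0^{(m)}\|\Big)+3\|r\|_t+2\|q^{(i)}\|_t.
\end{aligned}\tag{12}
$$

*Proof.* We have $ae^{-\lambda t}+b(t)+\delta(t)\le\mathcal R(t)$, and likewise for pairs. Thus (9)–(11) follow from Theorems 3.1–3.3 and (8).

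In Theorem 3.4, the initial norms of $u,u^{\rm ref},v,\hat q$ have coefficients $5,3,5,5$. In (12), their coefficients are at least $6,3,6,6$. The quantities $\max_m\|f^{(m)}\|_t$, $\max_m\|d_0^{(m)}\|_t$ and $\delta(t)$ have coefficients at most $5/\lambda$, $2$ and $2c_i$ in Theorem 3.4. In (12), their coefficients are at least $6/\lambda$, $3$ and $1+2c_i$. ∎

**Remark 3.6.** Estimates (10) and (12) are [1, Theorems 3.2 and 3.4]. The other two differ from the printed statements as follows.

- The middle term in [1, Theorem 3.1] is printed as $\|q^{(i)}(t)-\hat q^{(i)}(\cdot,t)\|$. The proof there bounds $\|\widetilde q^{(i)}(\cdot,t)\|$, as in (9). The bound on the estimation error itself is unchanged.
- In [1, Theorem 3.3], the factor $\max_m\widetilde{\mathcal C}_m$ of (11) is printed as $\widetilde{\mathcal C}_i$. The last display of the proof there contains a maximum over all tracking errors, so inserting (10) yields (11).

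Both printed forms are false in general; see Section 5. Writing $c_*=c_i+(c_*-c_i)$ in Theorem 3.3 shows that the printed synchronization bound becomes valid on adding $h_{i,j}(c_*-c_i)\delta(t)$. In particular, it holds as printed if all $d_1^{(m)}$ vanish or all gains are equal.

**Remark 3.7.** The theorems are estimates for a given solution. Existence is a separate question, considered in [1, Section 4], and is neither used nor reproved here. Uniqueness follows by applying Theorem 3.4 to the difference of two solutions.

## 4 Stability Analysis

We first prove the comparison lemma and then apply it to each system in turn. By Section 2, we may assume that the solution is of class $C^{2,1}$. Fix $T>0$, and write $b,\delta,\widetilde b,\widetilde\delta$ for their values at $T$. Each bound below holds on $\overline Q_T$, and the corresponding theorem follows on taking $t=T$.

### 4.1 A Comparison Lemma on the Cycle

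**Lemma 4.1.** For $i=1,\dots,N$, let $\theta_i\in[0,1)$, $z_i\in C^{2,1}(\overline Q_T)$, and $Z_i(t)=A_ie^{-\lambda t}+K_i$ with constants $A_i,K_i\ge0$. Suppose that, for each $i$ and each $t\in[0,T]$,

- **(a)** $\|z_i(\cdot,0)\|\le A_i$ and $\|Lz_i\|_T\le\lambda K_i$;
- **(b)** $|z_i(0,t)|\le Z_i(t)$ or $\partial_xz_i(0,t)=0$;
- **(c)** $|Bz_i(t)-\theta_iz_{i-1}(1,t)|\le Z_i(t)-\theta_iZ_{i-1}(t)$.

Then $|z_i|\le Z_i$ on $\overline Q_T$ for every $i$.

*Proof.* The hypotheses are unchanged when all $z_i$ change sign. It is therefore enough to show that $y_i:=z_i-Z_i\le0$. Suppose that the maximum $M$ of $y_i(x,t)$, over all $i$ and all $(x,t)\in\overline Q_T$, is positive. Choose $(i,x,t)$ attaining it. By (a), $t>0$, so $\partial_ty_i\ge0$ at this point.

If $x=1$, then $\partial_xy_i\ge0$ there, and (c) gives the contradiction
$$
M\le By_i(t)\le\theta_i\,y_{i-1}(1,t)\le\theta_iM<M.
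$$

If $x<1$, then $\partial_xy_i=0$ there. This is automatic for $x>0$. For $x=0$ it follows from (b), because $M>0$ excludes the first alternative. Taylor's formula, one-sided at $x=0$, now gives $\partial_x^2y_i\le0$. Hence $Ly_i\ge\lambda M>0$ at this point. But $Ly_i=Lz_i-\lambda K_i\le0$ by (a). ∎

Taking identical functions and $\theta_i=0$ gives the *scalar case* of the lemma, in which (c) reads $|Bz|\le Z$.

### 4.2 Analysis of the Disturbance Estimation

*Proof of Theorem 3.1.* By (4), the scalar case, with the second alternative in (b), gives
$$
|\widetilde q^{(i)}(x,t)|\le e^{-\lambda t}\|\widetilde q_0^{(i)}\|+\frac1\lambda\|f^{(i)}\|_T\quad\text{on }\overline Q_T.\tag{13}
$$
The estimation error is the value of $\widetilde q^{(i)}$ at $x=0$. ∎

Since (4) is linear, (13) also holds with $(i,j)$ in place of $(i)$.

### 4.3 Analysis of the Tracking Error System

*Proof of Theorem 3.2.* Apply Lemma 4.1 to (5) with
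$$
z_i=\widetilde u^{(i)},\qquad\theta_i=\kappa_i,\qquad Z_i=E+c_i\delta,\qquad E(t):=ae^{-\lambda t}+b.
$$
Condition (a) holds by the definitions of $a$ and $b$. By (13), $|\widetilde q^{(i)}(0,\cdot)+d_0^{(i)}|\le E$, which gives (b). By (7),
$$
Z_i-\kappa_iZ_{i-1}=(1-\kappa_i)E+\delta\ge\delta,\tag{14}
$$
which gives (c). Therefore
$$
|\widetilde u^{(i)}|\le Z_i=E+c_i\delta\quad\text{on }\overline Q_T.\tag{15}
$$
∎

### 4.4 Analysis of the Synchronization Error System

*Proof of Theorem 3.3.* Fix a shift $n$, let $j$ run around the cycle, and write $i=j+n$. The functions $z_j:=\widetilde u^{(i,j)}$ form another cycle. Indeed, subtracting the equations (5) and splitting the coupling term as in [1] gives
$$
\begin{gathered}
Lz_j=f^{(i,j)},\qquad z_j(0,\cdot)=\widetilde q^{(i,j)}(0,\cdot)+d_0^{(i,j)},\\
Bz_j-\kappa_jz_{j-1}(1,\cdot)=d_1^{(i,j)}/l+(\kappa_i-\kappa_j)\,\widetilde u^{(i-1)}(1,\cdot).
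\end{gathered}\tag{16}
$$
Apply Lemma 4.1 with $\theta_j=\kappa_j$ and the bounds
$$
W_j:=\widetilde E+c_j\widetilde\delta+h_{i,j}(E+c_*\delta),\qquad \widetilde E(t):=\widetilde ae^{-\lambda t}+\widetilde b.
$$
Condition (a) holds by the definitions of $\widetilde a$ and $\widetilde b$. The version of (13) for pairs gives $|z_j(0,\cdot)|\le\widetilde E$, and hence (b). By (7),
$$
W_j-\kappa_jW_{j-1}=(1-\kappa_j)\widetilde E+\widetilde\delta+|\kappa_i-\kappa_j|(E+c_*\delta).
$$
By (15), this dominates the absolute value of the last right-hand side in (16), so (c) holds. Thus $|\widetilde u^{(i,j)}|\le W_j$ on $\overline Q_T$. Every pair $(i,j)$ occurs for some $n$. ∎

### 4.5 ISS Analysis of the Closed Loop

*Proof of Theorem 3.4.* The function $w^{(i)}:=u^{(i)}-v^{(i)}$ satisfies $Lw^{(i)}=f^{(i)}$, $w^{(i)}(0,\cdot)=q^{(i)}$ and $Bw^{(i)}=0$. The scalar case of Lemma 4.1 gives, on $\overline Q_T$,
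$$
\begin{aligned}
|u^{\rm ref}|&\le\|u_0^{\rm ref}\|e^{-\lambda t}+\|r\|_T,\\
|w^{(i)}|&\le\rho e^{-\lambda t}+\tfrac1\lambda\|f^{(i)}\|_T+\|q^{(i)}\|_T,\\
|u^{(i)}|&\le\big(\rho+\|u_0^{\rm ref}\|\big)e^{-\lambda t}+b+c_i\delta+\|r\|_T.
\end{aligned}\tag{17}
$$
The hypotheses are immediate for the first two lines, as is (a) for the third. Since $a\le\rho+\|u_0^{\rm ref}\|$, the third right-hand side is at least $Z_i+\|r\|_T$. Conditions (b) and (c) for that line therefore follow from (14) and (15), which give
$$
|u^{(i)}(0,\cdot)|=|\widetilde u^{(i)}(0,\cdot)+r|\le Z_i+\|r\|_T,\qquad |Bu^{(i)}|\le\kappa_iZ_{i-1}+\delta\le Z_i.
$$
Finally, $v^{(i)}=u^{(i)}-w^{(i)}$ and $\hat q^{(i)}=w^{(i)}-\widetilde q^{(i)}$, so
$$
J_i(T)\le2\|u^{(i)}(\cdot,T)\|+\|u^{\rm ref}(\cdot,T)\|+2\|w^{(i)}(\cdot,T)\|+\|\widetilde q^{(i)}(\cdot,T)\|.
$$
Insert (17) and (13), and use $\|\widetilde q_0^{(i)}\|\le\rho$. ∎

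## 5 Counterexamples to the Uncorrected Statements

This section justifies Remark 3.6 and is not needed for the proofs above. Both examples are smooth stationary solutions, so they satisfy the regularity and compatibility assumptions of [1].

**Example 5.1 (The middle term of the observer estimate).** Let $\alpha=\lambda=l=1$ and $q^{(i)}\equiv1$, with all other external inputs zero. Then
$$
u^{(i)}=u^{\rm ref}=0,\qquad v^{(i)}=-e^{-x},\qquad \hat q^{(i)}=e^{-x}
$$
solves (1)–(3). The right-hand side of (9) is zero, whereas $\|q^{(i)}(t)-\hat q^{(i)}(\cdot,t)\|=1-e^{-1}$.

**Example 5.2 (The factor in the synchronization estimate).** Let $N\ge5$, $\alpha=\lambda=1$ and $l>1$. Take $k_2=1$ and $k_i=l-1$ for $i\ne2$. Let $d_1^{(i)}\equiv l$ for every $i$, with all other external inputs zero. Put
$$
\beta:=\frac l{l+\coth1},\qquad s_i:=\sum_{m\ge0}\beta^{m+1}P_{i,m}.
$$
Since $s_i/\beta=1+\kappa_is_{i-1}$, the functions
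$$
u^{(i)}=v^{(i)}=s_i\frac{\sinh x}{\sinh1},\qquad u^{\rm ref}=\hat q^{(i)}=0
$$
solve (1)–(3). Here $\mathcal D\equiv1$ and $\widetilde{\mathcal D}\equiv0$. Suppose that (11) held with $\widetilde{\mathcal C}_i$ in place of the maximum. Taking $(i,j)=(2,N)$ and letting $t\to\infty$ would give
$$
|s_N-s_2|\le\widetilde{\mathcal H}_{2,N}\,\widetilde{\mathcal C}_2=h_{2,N}\,c_2.\tag{18}
$$

Now let $l\to\infty$. Then $\beta\to1$, $\kappa_2\to0$, and $\kappa_i\to1$ for $i\ne2$. Since $\mathcal N\to0$, only the first $N$ terms of each series contribute to its limit. Among these, $P_{2,m}\to0$ for $m\ge1$, while $P_{N,m}\to1$ for $m\le N-2$ and $P_{N,N-1}\to0$. The factor $|\kappa_{2-m}-\kappa_{N-m}|$ tends to $1$ for $m=0$ and $m=N-2$, and vanishes otherwise. Hence
$$
s_2\to1,\qquad c_2\to1,\qquad s_N\to N-1,\qquad h_{2,N}\to2.
$$
The two sides of (18) tend to $N-2$ and $2$, so (18) fails for all large $l$. For instance, with $N=5$ and $l=100$ they are approximately $2.82$ and $2.05$. Since $N$ is arbitrary, no absolute constant factor repairs the printed bound.

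## 6 Conclusion

For the parabolic MAS of [1], with positive damping and gains $k_i\in(0,l)$, the estimation, tracking, synchronization and ISS estimates all follow from one comparison lemma. Taking the maximum over all agents handles the cyclic coupling, and the two identities (7) supply the required bounds. The resulting estimates decay at rate $\lambda$ and imply those of [1], subject to the two necessary corrections in Remark 3.6.
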